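# A Square-Root Law for Escaping Saddle Points with Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much $m$ machines can accelerate the search for an approximate local minimum of a smooth non-convex function on $\mathbb R^d$, when they compute stochastic gradients with bounded noise and a constant fraction of them is Byzantine. The guarantee of `SafeguardSGD` is $\widetilde O(d/\varepsilon^4)$ rounds, however large $m$ is. We show that $\widetilde O((1+d/m)/\varepsilon^{3.5})$ rounds suffice if different workers may be queried at different points. We also show that, at constant accuracy and for $m\ge\sqrt d$, every algorithm needs $\widetilde\Omega(\sqrt{d/m})$ rounds. Thus $\widetilde\Theta(d)$ machines are necessary and sufficient for polylogarithmically many rounds.

A second algorithm matches the lower bound under a Frobenius-norm condition on the Hessian, which our hard instances satisfy. On one such class, $\sqrt d$ honest machines finish in polylogarithmically many rounds, while making one percent of them Byzantine raises the optimum to $\widetilde\Theta(d^{1/4})$. Hence no defense can preserve linear speedup for finding local minima.

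## 1 Introduction

In Byzantine stochastic optimization, a master minimizes a function $f$ with the help of $m$ workers. A good worker returns one stochastic gradient per round. An unknown $\alpha$-fraction of the workers returns whatever it likes. The basic question is how much of the $m$-fold parallel speedup survives.

For convex functions the answer is known up to logarithms, and it does not involve the dimension [1]. For non-convex functions, Allen-Zhu, Ebrahimian, Li and Alistarh [2] proved that `SafeguardSGD` reaches an *$\varepsilon$-approximate local minimum*,
$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\varepsilon\,I,$$
in $\widetilde O((\alpha^2+\frac1m)d/\varepsilon^4)$ rounds. For constant $\alpha$, this bound does not improve with $m$. Their work leaves open whether the dimension-dependent Byzantine term reflects a real obstacle.

**Our results.** There is a real obstacle, but additional machines can overcome it. Fix $\alpha\in(0,\frac12)$ and a small constant $\varepsilon$.

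- Under the smoothness and noise assumptions of [2], $\widetilde O(1+d/m)$ rounds suffice.
- Every algorithm needs $\widetilde\Omega(\min\{\sqrt{d/m},d^{1/4}\})$ rounds.
- Suppose every Hessian is within squared Frobenius distance $\mathsf r$ of a multiple of the identity. Then $\widetilde O(1+\sqrt{d/m}+\mathsf r/m)$ rounds suffice. Without Byzantine workers, $\sqrt{d/m}$ improves to $\sqrt d/m$.

Our algorithms send different points to different workers, whereas `SafeguardSGD` broadcasts one point. The lower bound covers both kinds of protocol.

**Comparison with prior bounds.** Without faults, perturbed SGD uses $\widetilde O(d/\varepsilon^4)$ gradients under these assumptions [10]. The methods of Yin et al. [23] escape saddle points under attack. As computed in [2], their Byzantine terms are at least linear in $d$ for the guarantee above. Ghosh et al. [9] use second-order information at the workers. The analyses in [11, 17, 18] concern first-order guarantees, and the lower bound of [18] is for methods that access the workers through a robust aggregator. Our lower bound places no restriction on how the master uses the reports.

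**Our algorithms and techniques.** The master attaches to each estimate a positive semidefinite *certificate* of small trace, which covers any error the Byzantine workers have introduced. This follows the principle from robust statistics that moving a mean creates variance [6, 12]. The first algorithm uses certificates to estimate the Hessian, by a halving recursion adapted from Lai, Rao and Vempala [12]. It then takes cubic-regularized steps [13, 19].

The second algorithm runs a power method with gradient differences, as in [3, 22]. Its state is a covariance matrix represented by random samples, as in ensemble filtering [7]. We add the certificates to this matrix. An attempt to cancel the escape direction then puts that direction back into the state.

**The attack.** Some Byzantine workers hide, inside noise that looks honest, a description of the samples drawn so far. The objective is built to read this description. When a query has noticeable weight on their reports, the objective ignores what those samples revealed. Other Byzantine workers cancel the signal in the remaining queries. Random rotations and rare oracle outputs are borrowed from [4, 5]. Completing honest behavior to a prescribed mixture is a standard contamination argument, used for batches in [16].

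## 2 Statement of Our Theoretical Results

We write $\|\cdot\|$ for Euclidean and operator norms, and $z^{\otimes2}=zz^\top$. For $1\le\mathsf r\le d$, let $\mathcal F(d,\mathsf r)$ consist of the functions $f:\mathbb R^d\to\mathbb R$ such that

- $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz, and $f(0)-\inf f\le1$;
- $\min_{c\in\mathbb R}\|\nabla^2f(x)-cI\|_F^2\le\mathsf r$ for every $x$.

For $\mathsf r=d$ the second condition is automatic, and we recover the class in [2].

**Assumption 2.1.** *A set of at most $\alpha m$ Byzantine workers is fixed in advance. In each round, the master sends each worker a point of its choice. A good worker given $x$ returns a fresh sample from a distribution that depends only on $x$, has mean $\nabla f(x)$, and is supported within distance $1$ of $\nabla f(x)$.*

*Remark* 2.2. The Byzantine workers know the instance and may collude. They see all queries and reports up to and including the current round. We treat $\alpha<\frac12$ as a constant. The notation $\widetilde O$ hides powers of $\log(2dm/(\varepsilon p))$, where $p$ is the failure probability and $\varepsilon\le1$.

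### 2.1 Our Theorems

**Theorem 2.3.** *On $\mathcal F(d,d)$, an $\varepsilon$-approximate local minimum can be found with probability $1-p$ in $\widetilde O((1+d/m)\,\varepsilon^{-3.5})$ rounds.*

**Theorem 2.4.** *On $\mathcal F(d,\mathsf r)$, the same can be done in*
$$\widetilde O\Big(\Big(1+\sqrt{\tfrac dm}+\tfrac{\mathsf r}m\Big)\varepsilon^{-6.5}\Big)$$
*rounds. If all workers are good, $\widetilde O\big((1+\frac{\sqrt d+\mathsf r}{m})\varepsilon^{-6.5}\big)$ rounds suffice.*

**Theorem 2.5.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for each $\alpha\in(0,\frac12)$ and all large $d$. Suppose a randomized algorithm uses $T$ rounds, where*
$$1\le T\le\lceil\log_2d\rceil^{-20}\min\{\sqrt{d/m},\ d^{1/4}\}.$$
*Then there are $f\in\mathcal F(d,\max\{m,\sqrt d\})$, an oracle and an attack satisfying Assumption 2.1, for which the output fails to be an $\varepsilon_0$-approximate local minimum with probability at least $4/5$.*

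Together, the three theorems give the following.

**Corollary 2.6.** *Fix $\alpha\in(0,\frac12)$ and $\varepsilon\le\varepsilon_0$, and let $m\le\mathrm{poly}(d)$.*

*(a) On $\mathcal F(d,d)$, $\mathrm{polylog}(d)$ rounds are achievable if and only if $m\ge d/\mathrm{polylog}(d)$.*

*(b) If $\sqrt d\le m\le\mathsf r\le\sqrt{dm}$, the optimal number of rounds on $\mathcal F(d,\mathsf r)$ is $\widetilde\Theta(\sqrt{d/m})$.*

*(c) Let $m=\mathsf r=\lceil\sqrt d\rceil$. One good machine needs $\widetilde O(\sqrt d)$ rounds, and $m$ good machines need $\widetilde O(1)$. With Byzantine workers the optimum is $\widetilde\Theta(d^{1/4})$, a speedup of only $\widetilde O(\sqrt m)$.*

## 3 Warmup: Certificates and Hessian Estimation

In Sections 3 and 4, put $\delta=\sqrt\varepsilon$ and $\iota=\lceil C_0\log(2dm/(\varepsilon p))\rceil$, for a large constant $C_0=C_0(\alpha)$. Here "w.h.p." means failure probability $e^{-\Omega(\iota)}$. Hidden constants do not depend on $C_0$. So a spare factor of $\iota$ absorbs any constant, and our polynomially many events hold together with probability $1-p$.

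Given a precision $\rho\le1$, let $B=\lceil\iota/\rho^2\rceil$. To estimate a gradient, each worker averages $B$ samples. The master picks an average lying within $2\rho$ of more than half of the averages. W.h.p. all good averages have error at most $\rho$, so the chosen one has error at most $3\rho$.

### 3.1 Core Technical Lemma 1: Certificates

Fix a base point $x$. For $\mu\ge0$, define
$$F_\mu(u)=\tfrac12\,\mathbb E_{\xi\sim\mathcal N(0,\mu^2I)}\big[\nabla f(x+\xi+u)-\nabla f(x+\xi-u)\big].$$
To *probe* $F_\mu(u)$, the master fills $\iota$ seats with independent uniformly random workers. Each seat provides $B$ answers $Y_1,\dots,Y_B$. An answer is half the difference of the reports at $x+\xi\pm u$, with a fresh $\xi$. If $\|u\|\le1$, good answers have mean $F_\mu(u)$ and norm at most $2$.

For each seat, let $\bar Y=B^{-1}\sum_lY_l$ and $V=B^{-2}\sum_lY_l^{\otimes2}$. A seat is *kept* if all its answers have norm at most $2$ and its $\bar Y$ is within $2\rho$ of the averages of more than half of the seats. The probe returns
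$$\widehat F=\bar Y\text{ of the first kept seat},\qquad S=\sum_{\text{kept seats}}\big[(\bar Y-\widehat F)^{\otimes2}+V\big].$$
For the analysis, let $\bar Y^*,V^*$ belong to the first good seat. This seat is determined before any answer is drawn.

**Lemma 3.1.** *W.h.p., $Q$ simultaneous probes with $\|u\|\le1$ take $O(\iota^2(1+Q/m)/\rho^2)$ rounds, and each satisfies*
$$\|\widehat F-F_\mu(u)\|\le3\rho,\qquad\operatorname{tr}S\le40\iota\rho^2,\qquad S\succeq(\bar Y^*-\widehat F)^{\otimes2}+V^*.$$

*Proof.* W.h.p. each worker holds $O(\iota(1+Q/m))$ seats, each probe has a majority of good seats, and each good average has error at most $\rho$. Then every good seat is kept, and every kept average has error at most $3\rho$. The claims follow. □

### 3.2 Core Technical Lemma 2: Halving the Uncertain Subspace

A certificate of small trace is small on half of all directions. We learn those rows of the Hessian, obtain the corresponding columns by symmetry, and recurse.

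**Algorithm 1** (Hessian estimation at $x$). Set $R=\delta/\iota^3$, $\rho=R^2$, $Q=\iota d$, $E=\mathbb R^d$ and $\widehat H=0$. While $k=\dim E\ge1$:

1. Draw $u_1,\dots,u_Q\sim\mathcal N(0,R^2P_E/k)$, where $P_E$ projects onto $E$. Probe each $F_0(u_q)$ to get $(\widehat F_q,S_q)$.
2. Let $G=(\sum_q\widehat F_qu_q^\top)(\sum_qu_q^{\otimes2})^+$ and $\bar S=Q^{-1}\sum_qS_q$.
3. Let $E'\subset E$ be spanned by the top $\lfloor k/2\rfloor$ eigenvectors of $P_E\bar SP_E$ on $E$. Let $W=E\cap E'^\perp$.
4. Add $P_WGP_E+(P_WGP_{E'})^\top$ to $\widehat H$, and set $E\leftarrow E'$.

Return the symmetric part of $\widehat H$.

**Lemma 3.2.** *W.h.p., Algorithm 1 takes $\widetilde O((1+d/m)/\varepsilon^2)$ rounds and its output is within $\delta/100$ of $\nabla^2f(x)$ in operator norm.*

Appendix A proves this lemma and deduces Theorem 2.3.

## 4 From Warmup to the Square-Root Rate

To use fewer than $d$ gradients, we search for a single direction of negative curvature. We may assume $d\ge\iota$, since otherwise Theorem 2.3 suffices. Set $\Gamma=1+\sqrt{d/m}+\mathsf r/m$ and
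$$R=\frac{\delta}{\iota^3\sqrt\Gamma},\quad\mu=\frac{\delta}{\iota^5\Gamma\sqrt m},\quad\rho=\frac{\delta^{3/2}R}{\iota},\quad Q=\Big\lceil\frac{\iota^{12}m}{\delta^4}\Big\rceil,\quad\gamma=\frac\delta{100},\quad K=\Big\lceil\frac\iota\delta\Big\rceil.$$
Note that $\mu\sqrt d\le\delta/\iota^5$ and $\mu\sqrt{\mathsf r}\le R/\iota^2$. Let $H=\mathbb E\nabla^2f(x+\xi)$ for $\xi\sim\mathcal N(0,\mu^2I)$. Then $\|H-\nabla^2f(x)\|\le\delta/\iota^5$.

The routine $\mathsf{Step}(C,c,F)$ draws $u_1,\dots,u_Q\sim\mathcal N(0,C)$ and probes each $F(u_q)$. It sets $X_q=cu_q-\widehat F_q$ and returns
$$C'=\frac1Q\sum_q\big[(1+\gamma)X_q^{\otimes2}+(1+\gamma^{-1})S_q\big].$$
Lemma 3.1 and the inequality $(a+b)^{\otimes2}\preceq(1+\gamma)a^{\otimes2}+(1+\gamma^{-1})b^{\otimes2}$ give
$$C'\succeq\frac1Q\sum_q\big[(cu_q-\bar Y_q^*)^{\otimes2}+V_q^*\big].\tag{4.1}$$
The right side involves only good answers.

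A *power step* is a call $\mathsf{Step}(C,1,F_\mu)$. It *fires* if some $q$ has
$$\|X_q\|>\max\{(1+\delta/4)\|u_q\|,\ 10^3\rho/\delta\}.$$

**Algorithm 2** (curvature search at $x$). Whenever a power step fires, stop and return $X_q/\|X_q\|$.

1. Run a power step on $R^2I/d$ and discard the resulting matrix.
2. Draw $u_0\sim\mathcal N(0,\mu^2I)$ and probe $F_0(u_0)$. Let $c$ be $\langle\widehat F,u_0\rangle/\|u_0\|^2$, truncated to $[-\delta/2,1]$.
3. Run the *seed step* $C^{(0)}=\mathsf{Step}(\mu^2I,c,F_0)$.
4. For $t=0,\dots,K-1$, set $C^{(t+1)}=(1+\delta/2)^{-2}\,\mathsf{Step}(C^{(t)},1,F_\mu)$.
5. Return "none".

**Lemma 4.1.** *W.h.p., every computed $C^{(t)}$ has trace at most $R^2$, and any returned direction $e$ has $e^\top\nabla^2f(x)e\le-\delta/5$.*

**Lemma 4.2.** *If $\lambda_{\min}(\nabla^2f(x))\le-\delta$, then w.h.p. Algorithm 2 returns a direction.*

The reason for the square root is as follows, ignoring $\delta$, $\mathsf r$ and logarithms. The initial signal is $d^{-1/2}$. Each probe has a nonlinear error of order $R^2$, and costs about $R^{-2}$ rounds. The proof shows that only $R^2/\sqrt Q$ of this error competes with the signal. With $Q\approx m$, we can therefore afford $R^{-2}\approx\sqrt{d/m}$. Appendix B gives the proofs and deduces Theorem 2.4.

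## 5 The Lower Bound

Notation in this section and Appendix C is independent of Sections 3 and 4. Here "w.h.p." means with probability $1-d^{-\omega(1)}$. Append a round in which all workers are queried at the output point, and let $T$ include this round. Set
$$\ell=\lceil\log_2d\rceil,\quad\kappa=\frac\alpha{30},\quad n=\Big\lfloor\frac d{\ell^8}\Big\rfloor,\quad N=mT,\quad\tau=n^{-1/4},\quad\Delta=\frac1{\ell^5\sqrt T},\quad\varrho=\frac{\Delta^2}{\ell^3}.$$
The hypothesis of Theorem 2.5 implies
$$N/n\le\ell^{-21}\Delta^2,\qquad T\tau^2\le\Delta^2,\qquad\ell^2\sqrt{T/n}\le\varrho.\tag{5.1}$$
Write $\mathrm{clip}$ for truncation to $[-\frac12,\frac12]$.

### 5.1 The Hard Function

The first $n$ coordinates of $\mathbb R^d$ form the *signal block*. They are followed by $\ell$ *tag blocks* of size $n$, numbered $0,\dots,\ell-1$. A *tag* is a vector supported on one tag block, with entries $\pm n^{-1/2}$ there. For $t\in[T]$, let $2^{l(t)}$ be the largest power of two dividing $t$, and let $I_t=[t,t+2^{l(t)})\cap[T]$. Intervals with the same $l(t)$ are disjoint.

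A *message* is a pair $M=(t,S)$ with $t\in[T]$, $S\subseteq[n]$ and $|S|\le N$. There are at most $e^{2N\ell}$ messages. The *codebook* assigns to $M$ a $d\times N$ matrix $B_M$ whose columns are independent uniform tags in block $l(t)$.

Order the messages by decreasing $t$, breaking ties arbitrarily. For $u\in\mathbb R^d$ define
$$\lambda_M=\frac{\|B_M^\top u\|^2}{\Delta^2},\qquad p_M=(\lambda_M-1)_+^\ell,\qquad P_M=1+\sum_{M'\text{ before }M}p_{M'},\qquad w_M=\frac1{P_M}-\frac1{P_M+p_M}.$$
Call $M$ *active* if $\lambda_M>1$. The weights $w_M$ sum to at most $1$ and favor the latest active message.

Fix a smooth odd $\chi$ with bounded derivatives, $0\le\chi'\le1$, $|\chi|\le2$, and $\chi(s)=s$ on $[-1,1]$. Put $\chi_a(s)=a\chi(s/a)$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Draw $\omega\in\{\pm1\}^n$ uniformly, and define
$$z=\frac1{\sqrt n}\sum_{j\le n}\omega_j\chi_\tau(u_j),\qquad z_{(t,S)}=\frac1{\sqrt n}\sum_{j\in S}\omega_j\chi_\tau(u_j),\qquad h=\phi(z/\Delta)\sum_Mw_M\,\chi_\varrho(z_M),$$
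$$\psi=z-h,\qquad F(u)=\tfrac14\|u\|^2-\tfrac12\phi(\|u\|^2)\,\psi(u)^2.$$
Thus an active message removes its coordinates from the unstable term $\psi$. The objective is $f(x)=c_0F(U^\top x)$, where $U$ is a Haar orthogonal matrix and $c_0$ is a small absolute constant.

**The oracle.** For $j\le n$, let $W_j$ be the total weight of the messages whose set contains $j$. Put
$$c_j=\chi_\tau'(u_j)(1-W_j),\qquad y_j=-\phi(\|u\|^2)\chi_\tau(u_j)(1-W_j).$$
A *record* consists of an index $j\in[n]$, a sign $s$, and one tag in each block. Its vector is $g=se_j+\ell^{-1/2}\cdot(\text{sum of its tags})$. At $u=U^\top x$, a good worker draws independent uniform tags, and draws $(j,s)$ with probability
$$\mathsf p(j,s)=\frac{1+s\,\omega_jc_j\,\mathrm{clip}\langle\omega,y\rangle}{2n}.\tag{5.2}$$
Let $\mathrm{err}(u)=\nabla F(u)-u/2-\mathbb Eg$. Call $u$ *quiet* if either $\|u\|^2\ge2$, or
$$|\langle\omega,y\rangle|\le\tfrac12,\qquad|z|\le\ell^2\sqrt{T/n},\qquad|z_M|\le\ell^2\sqrt{T/n}\ \text{ for all active }M.$$

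**Lemma 5.1.** *W.h.p. over the codebook, the following hold.*

*(a) $f\in\mathcal F(d,\max\{m,\sqrt d\})$, and $\|\mathrm{err}(u)\|\le C_1$ everywhere, for an absolute constant $C_1$.*

*(b) If $u$ is quiet, then $\|\mathrm{err}(u)\|=o(1/N)$, and $Uu$ is not an $\varepsilon_0$-approximate local minimum of $f$.*

A good worker reports $c_0(x/2+Ug)$. Independently, with probability $\|\mathrm{err}\|/C_1$, it adds the *correction* $c_0C_1U\,\mathrm{err}/\|\mathrm{err}\|$. This oracle is unbiased everywhere. Its noise is at most $1$ when $c_0$ is small.

### 5.2 An Ideal Execution

We first describe a convenient law for all reports. We then show that the Byzantine workers can produce it. Fix the master's coins; the attack will not use them. Number the $N$ queries by round, and then by worker. Step $k$ has worker $i(k)$, query $x_k=Uu_k$, vector $y_k=y(u_k)$, index $j_k$, sign $s_k$, and report $c_0(x_k/2+Ug_k)$.

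**Roles.** Each worker is independently a *writer* with probability $\kappa$. Independently, each is a *liar* with probability $\kappa$. Set $\beta_i=-(1-\kappa)/\kappa$ for liars and $\beta_i=1$ otherwise. Then $\mathbb E\beta_i=0$.

**Indices.** Draw a uniform permutation $\pi$ of $[n]$. Put $J=\{\pi_1,\dots,\pi_N\}$ and $S_k=\{j_1,\dots,j_{k-1}\}$. With probability $2|S_k|/n$, step $k$ is a *repeat*, and $j_k$ is uniform in $S_k$. Otherwise it is *fresh*, and $j_k=\pi_{|S_k|+1}$.

**Tags.** The *true message* $M_t$ consists of $t$ and the set of all indices in rounds $1,\dots,t$. If step $k$ belongs to a writer and its round lies in $I_t$, its tag in block $l(t)$ is column $k$ of $B_{M_t}$. All other tags are independent and uniform. The tags of a round are set after its indices and signs.

**Signs.** Let $A_{kk'}=s_{k'}y_{k,j_{k'}}$ if $k'<k$ is fresh, and $A_{kk'}=0$ otherwise. For a vector $X=(X_k)_{k\le N}$ of polynomials in $\beta$, define
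$$(\mathcal DX)_k=\beta_{i(k)}\cdot X_k\big|_{\beta_{i(k)}=1},\qquad\mathcal R=\sum_{r=0}^\ell\mathcal D(A\mathcal D)^r.$$
In these formulas $A$ and $y$ are treated as constants. Let $Z_{kj}$ be entry $k$ of $\mathcal R(y_{1,j},\dots,y_{N,j})$, evaluated at the actual $\beta$ and truncated to $[-\zeta,\zeta]$, where $\zeta=\ell^2/\sqrt d$. Since $A$ is strictly lower triangular, $Z_{kj}$ is known before step $k$. Put
$$b_k=\mathrm{clip}\sum_{j\in[n]\setminus J}\omega_jZ_{kj}.\tag{5.3}$$
A repeat gets a uniform sign. A fresh step gets a sign of mean $\omega_{j_k}b_k$.

Let $\gamma_k=s_k\omega_{j_k}$. Let $\mathcal E$ consist of $U$, the codebook, the writers, $\pi$, and all indices and tags.

**Lemma 5.2** (independence).

*(a) Given $\mathcal E$, $\beta$ and $(\omega_j)_{j\notin J}$, the signs $s_k$ are independent and uniform. Given also all signs, the $\gamma_k$ of fresh steps are independent with means $b_k$.*

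*(b) Given $\mathcal E$, $\beta$ and $s_1,\dots,s_{k-1}$, the $\omega_j$ with $j\in J\setminus S_k$ are independent and uniform.*

*(c) $U$ is independent of the records and codebook together. The set of writers is independent of $U$ and the records together.*

*Proof.* The variables in $\mathcal E$ are generated without reference to $\omega$, $\beta$ or the signs. Each $\omega_j$ with $j\in J$ is used at most once, at the fresh step with index $j$. There it multiplies $\gamma_k$ by a new uniform sign. This gives (a) and (b). Each codebook column is used at most once, so the tags are independent and uniform given $U$, the indices and the writers. With (a), this gives (c). □

### 5.3 Core Technical Lemmas

The next three lemmas concern the ideal execution. The first says that the writers prevent any query from retaining much of the earlier samples.

**Lemma 5.3.** *W.h.p., for every $k$ with $\|u_k\|^2\le2$:*

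- *every active message has its set inside $S_k$;*
- *$|u_{k,j}|\le\ell/\sqrt d$, and hence $c_j(u_k)=1$, for all $j\in[n]\setminus S_k$;*
- *row $k$ of $A$ satisfies $\|A_k\|\le\ell^2\Delta$.*

The second says that the liars prevent what remains from being amplified.

**Lemma 5.4.** *W.h.p., every $u_k$ is quiet, and $|\langle\omega,y_k\rangle-b_k|=O(\ell^3\Delta)$ whenever $\beta_{i(k)}=1$.*

Formula (5.3) uses future indices through $J$, which the attacker cannot know. The third lemma removes this dependence. Let $\mathcal H_k$ consist of $U$, $\omega$, the codebook, the roles, the records of earlier rounds, and all $(j_{k'},s_{k'})$ with $k'<k$. Define
$$\mathsf q_k(j,s)=\Pr[j_k=j,\ s_k=s\mid\mathcal H_k].$$

**Lemma 5.5.** *The law $\mathsf q_k$ can be computed from $\mathcal H_k$ and the queries so far. For $j\in S_k$ it equals $1/n$. W.h.p., for all $k$, $s$ and $j\notin S_k$,*
$$\mathsf q_k(j,s)=(1+O(\Delta))\,\frac{1+s\,\omega_jb_k}{2n}.$$

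### 5.4 Why the Lemmas Imply Theorem 2.5

Let $\mathsf p_k$ be the law (5.2) at $u_k$. Call a worker *plain* if it is neither a writer nor a liar. By Lemmas 5.3–5.5, w.h.p. every step of a plain worker satisfies
$$\mathsf p_k(j,s)\le\mathsf q_k(j,s)\ \text{ for }j\in S_k,\qquad\frac{\mathsf p_k(j,s)}{\mathsf q_k(j,s)}=1+O(\ell^3\Delta)\ \text{ for }j\notin S_k.\tag{5.4}$$
For a plain worker $i$, let $L_i$ be the product of $\mathsf p_k(j_k,s_k)/\mathsf q_k(j_k,s_k)$ over its steps so far. In the ideal execution this is a martingale. Stop it before a step that violates (5.4), or once it exceeds $1+\kappa/2$. Its increments are then bounded above by $O(\ell^{-2})$. Its total conditional variance is $O(T(\ell^6\Delta^2+N/n))=O(\ell^{-4})$. By Freedman's inequality [8], w.h.p. $L_i\le1+\kappa/2$ throughout.

**The attack.** Make each plain worker a *mimic* independently with probability $\kappa$. Writers, liars and mimics are Byzantine, and all other workers are good. Byzantine workers choose tags as in the ideal execution. Writers and liars draw $(j_k,s_k)$ from $\mathsf q_k$. Mimic $i$ draws it from
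$$\frac{\mathsf q_k-(1-\kappa)L_i\,\mathsf p_k}{1-(1-\kappa)L_i}.$$
This is a probability distribution while (5.4) holds and $L_i\le1+\kappa/2$, since $(1-\kappa)(1+\kappa/2)^2<1$. If these conditions fail, or a correction occurs, the attack gives up.

Along a history satisfying these conditions, a mimic's probabilities telescope to $\kappa^{-1}\big(\prod\mathsf q_k-(1-\kappa)\prod\mathsf p_k\big)$, with products over its own steps. A good worker contributes $\prod\mathsf p_k$. Averaging over whether each plain worker is a mimic gives exactly $\prod\mathsf q_k$. So, with corrections switched off, every such history has its ideal probability.

By Lemma 5.4, w.h.p. all queries are quiet. By Lemma 5.1(b), the chance of any correction along such a history is $o(1)$, and the output is not an $\varepsilon_0$-approximate local minimum.

Finally, the expected number of Byzantine workers is at most $3\kappa m$. It exceeds $\alpha m$ with probability at most $1/10$. Hence with probability $9/10-o(1)$, the instance and Byzantine set are admissible and the algorithm fails. Averaging over the master's coins and then fixing the instance and roles proves the theorem. ∎

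## 6 Conclusion

Byzantine workers impose a polynomial dimension cost on finding local minima, and removing that cost takes $\widetilde\Theta(d)$ machines. In the range of Corollary 2.6(b), the exact rate is $\sqrt{d/m}$ up to logarithms.

Our bounds do not match everywhere. On the unrestricted class there is a gap between $\sqrt{d/m}$ and $d/m$, and the rate for $m<\sqrt d$ is undetermined. We have not optimized the dependence on $\varepsilon$ in Theorem 2.4. Both algorithms store $d\times d$ matrices at the master. It remains open whether a protocol that broadcasts a single point can achieve polylogarithmically many rounds.

# Appendix

We use the Hoeffding inequality (also in its vector form [15]), the Bernstein and Chernoff inequalities, and the following standard facts. We write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

**(F1)** For Euclidean martingale differences and $q\ge2$, $\|\sum_kX_k\|_{L^q}\le O(\sqrt q)\,(\sum_k\|X_k\|_{L^q}^2)^{1/2}$. This is the 2-smoothness of $L^q$; see [15].

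**(F2)** For $u\sim\mathcal N(0,\sigma^2I)$, $\mathbb E\|G(u)-\mathbb EG\|^2\le\sigma^2\mathbb E\|DG\|_F^2$. A real $L$-Lipschitz function of $u$ is sub-Gaussian about its mean with parameter $L\sigma$.

**(F3)** Let $0\preceq X_q\preceq bI$ be independent $d\times d$ matrices with sum $X$. With probability $1-2de^{-\Omega(\iota)}$, both $X\preceq2\mathbb EX+b\iota I$ and $\mathbb EX\preceq2X+b\iota I$. This is matrix Bernstein [20], applied after conjugating by $(\mathbb EX+b\iota I)^{-1/2}$.

**(F4)** For $k+x\le n$, the Gram matrix of $k$ independent uniform vectors in $\{\pm n^{-1/2}\}^n$ is within $O(\sqrt{(k+x)/n})$ of $I$ with probability $1-2e^{-x}$ [21, Theorem 4.6.1].

**(F5)** Let $X$ be a polynomial of degree $r$ in independent two-valued variables whose outcomes have probability at least $\kappa$. Then $\|X\|_{L^q}\le(q/\kappa)^{r/2}\|X\|_{L^2}$ for $q\ge2$ [14, Chapter 10].

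## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.2

Write $H_x=\nabla^2f(x)$ and consider one phase. W.h.p. $\|u_q\|^2=O(\iota R^2)$ for all $q$, and $Q^{-1}\sum_qu_q^{\otimes2}\succeq R^2P_E/(2k)$. Split the residual as
$$r_q:=\widehat F_q-H_xu_q=(\widehat F_q-\bar Y_q^*)+(\bar Y_q^*-F_0(u_q))+(F_0(u_q)-H_xu_q).$$
We bound the average outer product of each part.

For the first part, it is at most $\bar S$ by Lemma 3.1.

Given the $u_q$, the second parts are independent. They have second moment at most $\mathbb EV_q^*$ and, w.h.p., norm at most $\rho$. Also $\|V_q^*\|\le4/B\le\rho^2$. Apply (F3) to their truncations at norm $\rho$, and then to the $V_q^*$. The average outer product is at most $4\bar S+O(\rho^2/d)I$.

The third part is an odd function of $u$, with Jacobian norm at most $\|u\|$ and norm at most $\|u\|^2$. By (F2), applied in each direction, its second moment is at most $(R^4/k)I$. After truncation, (F3) bounds the average outer product by $O(\iota^2R^4/k)I$.

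Every unit $w\in W$ has $w^\top\bar Sw\le2\operatorname{tr}\bar S/k=O(\iota R^4/k)$. Hence $Q^{-1}\sum_q\langle w,r_q\rangle^2=O(\iota^2R^4/k)$. The least-squares formula for $G$ now gives
$$\|w^\top(G-H_x)P_E\|\le\frac{\sqrt{2k}}R\Big(\frac1Q\sum_q\langle w,r_q\rangle^2\Big)^{1/2}=O(\iota R).$$
By symmetry of $H_x$,
$$P_EH_xP_E=P_WH_xP_E+(P_WH_xP_{E'})^\top+P_{E'}H_xP_{E'}.$$
There are at most $1+\log_2d$ phases, so the total error is $O(\iota^2R)\le\delta/100$. Lemma 3.1 gives the number of rounds. □

### A.2 Proof of Theorem 2.3

Start at $x=0$. Compute a gradient estimate $\widehat g$ with error at most $\varepsilon/100$, and compute $\widehat H$ by Algorithm 1. Let $h$ minimize $\langle\widehat g,h\rangle+\frac12h^\top\widehat Hh+\frac13\|h\|^3$. The optimality conditions [13] are
$$\widehat g+\widehat Hh+\|h\|h=0,\qquad\widehat H\succeq-\|h\|I.$$
If $\|h\|\ge\delta/4$, these conditions and Taylor's theorem give
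$$f(x+h)-f(x)\le-\tfrac13\|h\|^3+\tfrac\varepsilon{100}\|h\|+\tfrac\delta{200}\|h\|^2\le-\tfrac17\|h\|^3.$$
We then move to $x+h$ and repeat. This happens $O(\varepsilon^{-1.5})$ times.

Otherwise we output $x+h$. Its gradient has norm at most $\frac32\|h\|^2+\frac\varepsilon{100}+\frac\delta{100}\|h\|\le\varepsilon$. Its Hessian is at least $-(2\|h\|+\frac\delta{100})I\succeq-\delta I$. ∎

## B Missing Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $M=I-H\succeq0$. We have $F_\mu(0)=0$ and $\|DF_\mu(u)-H\|\le\|u\|$.

**Power steps.** Consider a power step with $\operatorname{tr}C\le R^2$. W.h.p. $\|u_q\|\le\delta/1000$ for all $q$, and $Q^{-1}\sum_q\|u_q\|^2\le(1+\gamma)R^2$. Write $\Theta_q$ for the firing threshold. Then
$$\|X_q-Mu_q\|\le\|u_q\|^2+3\rho\le\tfrac\delta{250}\Theta_q,\qquad\frac1Q\sum_q\Theta_q^2\le(1+\gamma)(1+\tfrac\delta4)^2R^2+O(\delta R^2/\iota^2).\tag{B.1}$$

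If the step fires at $q$, then $\|Mu_q\|\ge(1+0.24\delta)\|u_q\|$. Let $e=Mu_q/\|Mu_q\|$. Hölder's inequality in the eigenbasis of $M$ gives $e^\top Me\ge\|Mu_q\|/\|u_q\|$. Thus $e^\top He\le-0.24\delta$. The returned vector is within $\delta/125$ of $e$, so its curvature at $x$ is at most $-\delta/5$.

If the step does not fire, then
$$\operatorname{tr}C'\le(1+\gamma)\frac1Q\sum_q\Theta_q^2+O(\iota\rho^2/\delta)\le(1+\delta/2)^2R^2.$$
So line 4 preserves the trace bound.

**The seed step.** Put $\bar c=\operatorname{tr}H/d$. In line 1, w.h.p.
$$\frac1Q\sum_q\|Mu_q\|^2\ge(1-\gamma)R^2\operatorname{tr}(M^2)/d\ge(1-\gamma)(1-\bar c)^2R^2.$$
If line 1 does not fire, (B.1) therefore forces $\bar c\ge-\delta/2$.

Let $u\sim\mathcal N(0,\mu^2I)$ and $G(u)=F_0(u)-\bar cu$. This map is odd and 2-Lipschitz. The multiple of $I$ closest to $\nabla^2f(x+u)$ has coefficient $\operatorname{tr}\nabla^2f(x+u)/d$. This coefficient is 1-Lipschitz with mean $\bar c$. Two applications of (F2) give
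$$\mathbb E\|G(u)\|^2\le\mu^2\,\mathbb E\|\nabla^2f(x+u)-\bar cI\|_F^2\le\mu^2(\mathsf r+d\mu^2).$$
By Gaussian concentration, $\|G(u)\|_{L^{2\iota}}=O(\mu\sqrt{\iota\mathsf r})=O(R/\iota)$.

Since $\bar c\in[-\delta/2,1]$, truncation cannot move the estimate away from $\bar c$. So w.h.p. $|c-\bar c|\,\|u_0\|\le\|G(u_0)\|+3\rho=O(R/\iota)$. As $d\ge\iota$, w.h.p. $\|u_0\|\ge\mu\sqrt d/2$, and also $\|u\|_{L^{2\iota}}=O(\mu\sqrt d)$. Therefore
$$\|cu-F_0(u)\|_{L^{2\iota}}=O(R/\iota).\tag{B.2}$$
Hence w.h.p. $\operatorname{tr}C^{(0)}=O(R^2/\iota^2+\iota\rho^2/\delta)\le R^2$. □

### B.2 Proof of Lemma 4.2

Let $v$ be a unit eigenvector for the smallest eigenvalue $-\lambda$ of $H$, so $\lambda\ge0.9\delta$. Define the potential
$$\mathcal L_\theta(C)=\max\{\langle v,w\rangle-\theta\|w\|:\ w^{\otimes2}\preceq C\}.$$
Every feasible $w$ has $\|w\|^2\le\operatorname{tr}C$. Trying $w=Cv/\sqrt{v^\top Cv}$ shows
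$$\sqrt{v^\top Cv}-\theta\sqrt{\operatorname{tr}C}\ \le\ \mathcal L_\theta(C)\ \le\ \sqrt{\operatorname{tr}C}.\tag{B.3}$$
Put $\eta=\iota^3/\sqrt Q\le\delta^2/(\iota^3\sqrt m)$.

**Claim B.1.** *Consider the seed step, or a power step with $\operatorname{tr}C\le R^2$. Let $X(u)=cu-F(u)$ be its mean map. Fix $\theta\ge R$ and $w$ with $w^{\otimes2}\preceq C$, and put $\bar w=\mathbb E[DX(u)]w$. W.h.p., if $\operatorname{tr}C'\le4R^2$, then*
$$(1+2\eta)\mathcal L_\theta(C')\ge\langle v,\bar w\rangle-\theta\|\bar w\|-\eta\sqrt{v^\top Cv}-4\eta\theta R.$$

*Proof.* Represent $u_q=a_qw+u_q'$, with independent $a_q\sim\mathcal N(0,1)$ and $u_q'\sim\mathcal N(0,C-w^{\otimes2})$. Gaussian integration by parts gives $\mathbb E[a_qX(u_q)]=\bar w$. Let
$$\widehat w=\frac1Q\sum_qa_q(cu_q-\bar Y_q^*).$$
W.h.p. $Q^{-1}\sum_qa_q^2\le(1+\eta)^2$. Then Cauchy–Schwarz and (4.1) give $\widehat w^{\otimes2}\preceq(1+\eta)^2C'$. The difference $\widehat w-\bar w$ has two parts.

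The first part is $Q^{-1}\sum_qa_qX(u_q)-\bar w$. In both kinds of step,
$$\|X(u)\|_{L^{2\iota}}=O(\sqrt\iota R),\qquad\|\langle v,X(u)\rangle\|_{L^{2\iota}}=O\big(\sqrt{\iota\,v^\top Cv}+\iota R^2\big).$$
For a power step, this follows from $\|X(u)\|\le2\|u\|$ and $\|X(u)-Mu\|\le\|u\|^2$. For the seed step, it follows from (B.2) and (F2), since $X$ is odd and 2-Lipschitz. By (F1) and Markov's inequality, w.h.p. this part has norm $O(\iota^{3/2}R/\sqrt Q)$. Its $v$-component is $O(\iota^2(\sqrt{v^\top Cv}+R^2)/\sqrt Q)$.

The second part is $Q^{-1}\sum_qa_q(F(u_q)-\bar Y_q^*)$. Condition on all $a_q,u_q$; w.h.p. $|a_q|\le\sqrt\iota$ and $\|u_q\|\le1$. By the vector Hoeffding inequality, w.h.p. its norm is $O(\iota/\sqrt{QB})$. Chernoff's bound for the good answers $Y^*_{ql}$, followed by (4.1), gives
$$\sum_{q,l}\mathbb E\langle v,Y_{ql}^*\rangle^2\le2\sum_{q,l}\langle v,Y_{ql}^*\rangle^2+O(\iota)\le2QB^2\,v^\top C'v+O(\iota).$$
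So Bernstein's inequality bounds its $v$-component by $O\big(\iota\sqrt{v^\top C'v/Q}+\iota^{3/2}/(QB)\big)$.

Since $1/B\le R^2$, the two parts together give
$$\|\widehat w-\bar w\|\le\eta R,\qquad|\langle v,\widehat w-\bar w\rangle|\le\eta\big(\sqrt{v^\top Cv}+\sqrt{v^\top C'v}+R^2\big).$$
Use $\widehat w/(1+\eta)$ in the definition of $\mathcal L_\theta(C')$, and bound $\sqrt{v^\top C'v}$ by (B.3). □

Suppose no step fires. Put $\theta_t=(2(K-t)+1)R$ and $\mathcal L^{(t)}=\mathcal L_{\theta_t}(C^{(t)})$. Our parameters give $\theta_0\le1/10$ and $\eta\theta_0R\le5\delta^2\mu/\iota^3$.

In the seed step take $w=\mu v$. Since $\mathbb E\,DF_0(u)=H$, we have $\bar w=\mu(c+\lambda)v$, where $c+\lambda\ge0.4\delta$. Claim B.1 gives $\mathcal L^{(0)}\ge\delta\mu/4$.

In power step $t$, take $w$ attaining $\mathcal L^{(t)}$. Then $\|\bar w-Mw\|\le R\|w\|$ and $\|M\|=1+\lambda$. Since $\theta_t=\theta_{t+1}+2R$,
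$$\langle v,\bar w\rangle-\theta_{t+1}\|\bar w\|\ge(1+\lambda)\big(\langle v,w\rangle-\theta_t\|w\|\big).$$
Claim B.1 and (B.3) give
$$(1+2\eta)(1+\delta/2)\,\mathcal L^{(t+1)}\ge(1+\lambda-\eta)\,\mathcal L^{(t)}-5\eta\theta_0R.$$
By induction, $\mathcal L^{(t)}\ge(1+\delta/5)^t\delta\mu/4$. At $t=K$ this exceeds $R$, contradicting (B.3) and Lemma 4.1. □

### B.3 Proof of Theorem 2.4

At the current point, estimate the gradient by $\widehat g$ with error at most $\varepsilon/100$. If $\|\widehat g\|>\varepsilon/2$, move to $x-\widehat g$. This decreases $f$ by $\Omega(\varepsilon^2)$.

Otherwise run Algorithm 2. If it returns "none", output $x$, which is correct by Lemma 4.2. If it returns $e$, choose its sign so that $\langle\widehat g,e\rangle\le0$, and move to $x+se$ with $s=\delta/5$. By Lemma 4.1, $f$ decreases by at least $s^3/3-s\varepsilon/100=\Omega(\varepsilon^{1.5})$.

There are $O(\varepsilon^{-2})$ gradient estimates, each costing $\widetilde O(\varepsilon^{-2})$ rounds. There are $O(\varepsilon^{-1.5})$ searches, each costing $\widetilde O(KQ/(m\rho^2))=\widetilde O(\Gamma\varepsilon^{-5})$ rounds. This proves the first bound.

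If all workers are good, run the algorithm with the parameters for one worker. It makes $\widetilde O((\sqrt d+\mathsf r)\varepsilon^{-6.5})$ queries in $\widetilde O(\varepsilon^{-2.5})$ non-adaptive batches. Spreading each batch over the $m$ workers proves the second bound. ∎

## C Missing Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $q=\lceil20/\Delta^2\rceil$. Apply (F4) with $x=qN\ell^2$ and take a union bound. W.h.p., the concatenation of any $q$ distinct codebook matrices has norm at most $2$. Consequently fewer than $q\le d$ messages are active at any $u$ with $\|u\|\le2$. We work in this ball, since $F=\|u\|^2/4$ outside it.

**Derivatives of the weights.** Put $\nu=\ell/\Delta$ and let $r\in\{1,2,3\}$. We have $\|D\lambda_M\|\le4\sqrt{\lambda_M}/\Delta$ and $\|D^2\lambda_M\|\le8/\Delta^2$. Hence $\|D^rp_M\|=O(\nu^rp_M)$ if $\lambda_M\ge3/2$. If $1<\lambda_M<3/2$, then $\|D^rp_M\|=O(\nu^r2^{-\ell})=O(\nu^r/d)$.

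Summing over active messages, both $P=P_M$ and $P=P_M+p_M$ satisfy $\|D^rP\|=O(\nu^rP)$. Thus $\|D^r(1/P)\|=O(\nu^r/P)$. The product rule for $w_M=p_M/(P_M(P_M+p_M))$ gives $\|D^rw_M\|=O(\nu^r)(w_M+1/d)$ for active $M$. Inactive messages contribute nothing, so
$$\sum_M\|D^rw_M\|=O(\nu^r).\tag{C.1}$$

**Smoothness.** The first three derivatives of $z$ are $O(1)$. Those of $z_M$ are $O(\sqrt{N/n})$, $O(n^{-1/4})$ and $O(1)$. By (5.1), the $r$-th derivatives of $z_M/\varrho$ and $z/\Delta$ are $O(\nu^r)$. With (C.1),
$$\|D^rh\|=O(\varrho\nu^r)=O(\Delta^{2-r})\qquad(r=0,1,2,3).$$
On the support of $h$ we have $|z|\le2\Delta$. So $\psi^2=z^2-2zh+h^2$ and its first three derivatives are $O(1)$. This gives the Lipschitz bounds, the bound on $f(0)-\inf f$, and the bound on $\mathrm{err}$.

**Frobenius condition.** Up to a multiple of $I$ and a matrix of bounded rank and norm, $\nabla^2F$ equals $-\phi(\|u\|^2)\psi\,(\nabla^2z-\nabla^2h)$. Only $O(\sqrt n)$ coordinates have $|u_j|>\tau$. Hence $\|\nabla^2z\|_F=O(1)$, and each $\nabla^2z_M$ has rank $O(\sqrt n)$. Each $\nabla^2p_M$ has rank at most $N$.

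The computation above expresses $\nabla^2h$ as a sum of multiples of these matrices and of rank-one matrices, with total operator norm $O(1)$. So $\|\nabla^2h\|_F^2=O(N+\sqrt n)$. Since $|\psi|=O(\Delta)$ on the support of $h$,
$$\|\psi\nabla^2h\|_F^2=O(\Delta^2(N+\sqrt n))=O(m+\sqrt d).$$
A small $c_0$ now gives (a).

**Quiet points.** If $\|u\|^2\ge2$, then $\mathrm{err}=0$. At any other quiet point, (5.1) makes the cutoffs in $h$ inactive. Thus
$$-\sqrt n\,\phi(\|u\|^2)\psi=\langle\omega,y\rangle,\qquad\nabla\psi=\frac1{\sqrt n}\sum_j\omega_jc_je_j-\sum_Mz_M\nabla w_M.$$
Comparing with (5.2),
$$\mathrm{err}=-\phi'(\|u\|^2)\psi^2u+\phi(\|u\|^2)\psi\sum_Mz_M\nabla w_M.$$
Here $|\psi|\le2\ell^2\sqrt{T/n}$ and $|\phi(\|u\|^2)\psi|\le n^{-1/2}$. By (C.1) and (5.1), $\|\mathrm{err}\|=O(\ell^8T/n)=o(1/N)$.

It follows that $\|\nabla F(u)-u/2\|=o(1)$ at quiet points. If also $\|\nabla f(Uu)\|\le\varepsilon_0$, then $\|u\|\le2\varepsilon_0/c_0+o(1)$. Now $\nabla^2F(0)=\frac12I-\omega\omega^\top/n$ has eigenvalue $-\frac12$, and $\nabla^2F$ is $O(1)$-Lipschitz. For small $\varepsilon_0$, we get $\lambda_{\min}(\nabla^2f(Uu))\le-c_0/4<-\sqrt{\varepsilon_0}$. □

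### C.2 Proof of Lemma 5.3

Fix $k$ with $\|u_k\|^2\le2$. Write
$$u_k=\sum_{k'}a_{k'}g_{k'}+\xi,$$
where $a\in\mathbb R^N$ is supported on earlier rounds and $\xi$ is orthogonal to their vectors $g_{k'}$. The following four facts hold w.h.p.

**(i) The new part is spread out.** Condition on the records, the codebook and the earlier $Ug_{k'}$. This fixes $x_k$. By Lemma 5.2(c), $\xi$ is then uniform on a sphere of radius at most $\sqrt2$, in dimension at least $d/2$. Concentration on the sphere and a union bound over messages give $\|\xi\|_\infty\le\ell/\sqrt d$ and $\|B_M^\top\xi\|=O(\ell\sqrt{N/d})$ for all $M$.

**(ii) Only true messages are active.** Condition on the indices and writers. For each $M$, consider the columns of $B_M$ together with the $N$ reported tags in its block, counting shared columns once. These vectors are independent. Apply (F4) with $x=N\ell^2$ to each such family, and to the reported tags of each block. This gives $\|a\|\le3$. With (i), it also gives
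$$\|B_M^\top u_k-\ell^{-1/2}\Pi_Ma\|\le\Delta/2\quad\text{for all }M.\tag{C.2}$$
Here $\Pi_{M_t}$ keeps the writers' steps in the rounds $I_t$, and $\Pi_M=0$ for messages that are not true. So only true messages from earlier rounds can be active. Together with (i), this proves the first two claims.

**(iii) Writers carry their share.** For each $t$, sort the workers by their mass $\sum a_{k'}^2$ over steps in $I_t$. By Lemma 5.2(c), this order is independent of the writers. By Chernoff's bound, for every $r>\ell^2$, the first $r$ workers include at least $\kappa r/2$ writers. Call the steps of the first $\ell^2$ workers in $I_t$ *heavy*, and the other steps in $I_t$ *light*. Summation by parts gives
$$\sum_{\text{light }k'\text{ in }I_t}a_{k'}^2\le\frac2\kappa\|\Pi_{M_t}a\|^2.$$

**(iv) No index occurs more than $\ell$ times.** Given the earlier indices, a step hits a specified index with probability at most $2/n$, and $N=o(n)$.

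Now let $t^*$ be the last $t$ with $\lambda_{M_t}(u_k)\ge3$, or $0$ if there is none. If $t^*>0$, the messages up to and including $M_{t^*}$ in our order have total weight at least $1-2^{-\ell}$. The active ones among them contain every index from rounds $1,\dots,t^*$. For these indices, $|y_{k,j}|\le|u_{k,j}|/d$.

Partition the remaining rounds into $I_{t_1},I_{t_2},\dots$, where $t_1=t^*+1$ and $t_{r+1}=t_r+2^{l(t_r)}$. There are at most $\ell$ intervals, because $l(t_r)$ strictly increases. On each one, (C.2) and $\lambda_{M_{t_r}}<3$ give $\|\Pi_{M_{t_r}}a\|\le3\sqrt\ell\,\Delta$. By (iii), the light steps have total mass $O(\ell^2\Delta^2)$.

There are at most $\ell^2T$ heavy steps, and their indices have $|y_{k,j}|\le2\tau$. For every other $j\in S_k$ first seen after round $t^*$, the coordinate $u_{k,j}$ is $\xi_j$ plus at most $\ell$ signed light coefficients. Therefore, by (5.1),
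$$\|A_k\|^2=\sum_{j\in S_k}y_{k,j}^2=O\big(d^{-2}+\ell^2T\tau^2+\ell^2N/d+\ell^3\Delta^2\big)\le\ell^4\Delta^2.\qquad\square$$

### C.3 Proof of Lemma 5.4

**Claim C.1.** *Fix a matrix $A$ whose rows have norm at most $\ell^{-3}/\sqrt T$, and vectors $e,o\in\mathbb R^N$. W.h.p. over $\beta$,*
$$\|\mathcal Ro\|_\infty=O(\|o\|_\infty),\qquad|\langle e,\mathcal Ro\rangle|=O(\ell\sqrt T\,\|e\|\,\|o\|_\infty),\qquad\|(A\mathcal D)^{\ell+1}o\|_\infty\le\ell^{-\ell}\|o\|_\infty.$$

*Proof.* Let $X$ be a vector of multilinear polynomials of degree at most $r$, each with $L^2$ norm at most $\sigma$. Then
$$\langle e,\mathcal DX\rangle=\sum_i\beta_i\varphi_i,\qquad\varphi_i=\sum_{k:\,i(k)=i}e_kX_k\big|_{\beta_i=1}.$$
Each worker has $T$ steps and $\Pr[\beta_i=1]\ge\frac12$. Hence $\sum_i\|\varphi_i\|_{L^2}^2\le2T\|e\|^2\sigma^2$.

The polynomial $\varphi_i$ does not involve $\beta_i$. Distinct multilinear monomials in $\beta$ are orthogonal, and each monomial occurs in $\beta_i\varphi_i$ for at most $r+1$ values of $i$. Therefore
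$$\|\langle e,\mathcal DX\rangle\|_{L^2}=O\big(\sqrt{(r+1)T}\,\|e\|\,\sigma\big).$$
Iterate this with the rows of $A$, and apply (F5). For $r\le\ell$,
$$\|\langle e,\mathcal D(A\mathcal D)^ro\rangle\|_{L^\ell}\le O(\sqrt{\ell T})\,\|e\|\,\big(O(\ell^{-2})\big)^r\|o\|_\infty.$$
By Markov's inequality, the variable exceeds $\sqrt\ell$ times this bound with probability at most $\ell^{-\ell/2}=d^{-\omega(1)}$. Summing over $r$ gives the second assertion.

Taking $e=A_k$ gives, w.h.p., $|((A\mathcal D)^ro)_k|\le\ell^{-r}\|o\|_\infty$ for $r\le\ell+1$. This includes the third assertion. The same bound holds w.h.p. after setting $\beta_{i(k)}=1$, since that event has probability at least $\frac12$. Summing over $r$ gives the first. □

Queries with $\|u_k\|^2\ge2$ have $y_k=0$. So Lemma 5.3 gives $\|A_k\|\le\ell^{-3}/\sqrt T$ for all $k$, and $|y_{k,j}|\le\ell/\sqrt d$ for $j\notin S_k$. Both $A$ and $y$ are determined by $\mathcal E$ and the signs. By Lemma 5.2(a), conditioning on these leaves $\beta$ and $(\omega_j)_{j\notin J}$ with their original product law.

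Put $o_k=\sum_{j\notin J}\omega_jy_{k,j}$. By Hoeffding's inequality, w.h.p. $\|o\|_\infty\le\ell^2\sqrt{n/d}\le\ell^{-2}$. Apply Claim C.1 to $o$, and to $(y_{k,j})_{k\le N}$ for each $j\notin J$. It shows that no truncation takes effect in (5.3). Hence $b=\mathcal Ro$ and $|(Ab)_k|=O(\ell^{-4})$. If $\beta_{i(k)}=1$, the definition of $\mathcal D$ gives
$$b_k=\sum_{r=0}^\ell((A\mathcal D)^ro)_k=o_k+(Ab)_k-((A\mathcal D)^{\ell+1}o)_k.\tag{C.3}$$
On the other hand, for every $k$,
$$\langle\omega,y_k\rangle=o_k+(Ab)_k+(A(\gamma-b))_k+\sum_{j\in J\setminus S_k}\omega_jy_{k,j}.$$
By Lemma 5.2(a,b) and Hoeffding's inequality, the last two terms are w.h.p. at most $\ell^3\Delta$ and $\ell^2\sqrt{N/d}\le\Delta$ in absolute value. Thus $|\langle\omega,y_k\rangle|\le\frac12$, and (C.3) gives the claimed approximation.

It remains to bound $z$ and the active $z_M$ when $\|u_k\|^2\le2$. For active $M$ we have $\sqrt n\,z_M=\langle e,\gamma\rangle$. Here $e$ is supported on fresh steps, is determined by $\mathcal E$ and the signs, and has norm at most $\sqrt2$. Hoeffding's inequality gives $|\langle e,\gamma-b\rangle|=O(\ell)$, and Claim C.1 gives $|\langle e,b\rangle|=O(\sqrt T)$. There are at most $T$ such messages, so a union bound applies.

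The same argument bounds the part of $\sqrt n\,z$ over $S_k$. Its parts over $[n]\setminus J$ and $J\setminus S_k$ are $O(1)$, as above. So $u_k$ is quiet. □

### C.4 Proof of Lemma 5.5

The value $1/n$ for $j\in S_k$ follows from the definition of a repeat.

The numbers $Z_{k'j}$ with $k'\le k$ are computed from $\mathcal H_k$ and the queries. Keeping them fixed, write $b_{k'}(\pi)$ for (5.3) as a function of the permutation. By Bayes' rule, the law of $\pi$ given $\mathcal H_k$ is supported on permutations with the observed prefix, and is proportional to
$$\Lambda(\pi)=\prod_{\text{fresh }k'<k}\big(1+\gamma_{k'}b_{k'}(\pi)\big).$$
This determines $\mathsf q_k$.

Let $j^*=\pi_{|S_k|+1}$ and $P(j)=\Pr[j^*=j\mid\mathcal H_k]$. For $j\notin S_k$, let $\pi^j$ be $\pi$ with the values $j$ and $j^*$ exchanged. This maps permutations with next value $j^*$ bijectively to those with next value $j$. Hence
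$$\frac{\mathsf q_k(j,s)}{(1-2|S_k|/n)\,P(j^*)}=\mathbb E\left[\frac{\Lambda(\pi^j)}{\Lambda(\pi)}\cdot\frac{1+s\,\omega_jb_k(\pi^j)}2\ \middle|\ \mathcal H_k,j^*\right].\tag{C.4}$$

The exchange replaces at most one element of $J$, so it changes each $b_{k'}$ by at most $2\zeta$. Given $\mathcal E$, $\omega$ and $\beta$, the successive factors of $\Lambda(\pi^j)/\Lambda(\pi)$ have conditional mean $1$ and lie within $4\zeta$ of $1$. Apply (F1) inductively to the partial products. Since $\sqrt{\ell N}\zeta=o(1)$, their $L^\ell$ norms stay below $2$, and
$$\|\Lambda(\pi^j)/\Lambda(\pi)-1\|_{L^\ell}=O(\sqrt{\ell N}\,\zeta).$$

Let $\bar b_k=\mathrm{clip}\sum_{j\notin S_k}\omega_jZ_{kj}$, which is determined by $\mathcal H_k$. Lemma 5.2(b) and (F1) give $\|b_k-\bar b_k\|_{L^\ell}=O(\sqrt{\ell N}\zeta)$.

Conditional expectation contracts $L^\ell$, and $\ell\sqrt N\zeta\le\Delta$. So by Markov's inequality, w.h.p. $|b_k-\bar b_k|=O(\Delta)$ and the right side of (C.4) equals
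$$(1+O(\Delta))\,\frac{1+s\,\omega_j\bar b_k}2\qquad\text{for all }j\notin S_k\text{ and }s.$$
Summing (C.4) over these $j$ and $s$ gives $1/P(j^*)=(1+O(\Delta))(n-|S_k|)$. Substituting this back, and using $N/n\le\Delta$, proves the lemma. □
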